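# Rounding before convergence: A square-root law for entropic proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic proximal methods solve the linear programming (LP) relaxation of maximum a posteriori (MAP) inference by following a regularization path. Rounding can certify the MAP configuration before this path has converged. We ask how much earlier it does so. Existing guarantees tie both times to the inverse of the gap between the two best vertices. We show that when these vertices are integral, recovery depends only logarithmically on this gap and is governed by the third-best vertex. For attractive binary models with Gaussian fields on any graph, a certificate therefore appears after polynomially many iterations in expectation, although the expected time to converge is infinite. On the periodic square grid with $N$ nodes we find the exact orders, at every ratio of field strength to coupling. Node, neighborhood and tree rounding certify the MAP configuration after $\Theta(\sqrt N)$ iterations. Convergence and randomized rounding take $\Theta(N)$ iterations, and derandomized rounding takes $\Omega(N)$.

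## 1 Introduction

A standard approach to MAP inference in a Markov random field is to maximize a linear function over locally consistent pseudomarginals. Ravikumar, Agarwal and Wainwright (2008), henceforth RAW, solve this LP by proximal steps, each computed by message-passing. They also propose an unusual use of rounding. When the LP optimum is integral, rounding an intermediate iterate may already produce it, together with a proof of optimality. Their iteration bounds for rounding are deduced from the convergence rate of the iterates. This leaves a basic question unexamined: *does rounding save more than a constant or logarithmic factor?*

Later work made the bounds explicit. Let $\beta$ be the total proximal weight, which acts as an inverse temperature. Let $R$ be the number of nodes and edges, and let $\Delta_1$ be the difference in value between the two best LP vertices. Cominetti and San Martín (1994) proved that the entropic path converges exponentially. Weed (2018) obtained the explicit rate $e^{-\beta\Delta_1/R}$, showed that it cannot be improved for general LPs, and suggested that a finer analysis should use the spectrum of near-optimal solutions. The closest guarantees for exact MAP recovery are those of Lee et al. (2020a,b). They build on Weed's estimate, and the later one takes $\beta$ of order $R\log R/\Delta_1$. For max-product on matching and flow problems, the inverse gap is a real obstruction: Brunsch et al. (2013) showed that the expected number of iterations under random weights can be infinite.

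We make two contributions. The first is a recovery bound with only logarithmic dependence on $\Delta_1$. If the two best vertices are integral and all others lose at least $\Delta_2\ge\Delta_1$, then for a fixed number of labels, a weight of order
$$\frac{R}{\Delta_2}\Big(1+\log\frac{\Delta_2}{\Delta_1}\Big)$$
suffices. This gives polynomial expected stopping times for attractive models under random perturbations, and for the assignment problem.

The second contribution, our main result, determines the saving on random attractive grids. Deterministic rounding stops after order $\sqrt N$ iterations, while the iterates need order $N$ to converge. Both orders are tight, with no logarithmic factors. On these instances $\Delta_1$ is of order $1/N$. The weight prescribed by Lee et al. (2020b) is thus of order $N^2\log N$, and even a bound proportional to $1/\Delta_1$ with no dimension factor would miss the correct order.

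The reason is as follows. A single near-tie confines the iterate to a segment. All affected pseudomarginals then show the same nearly fair coin, and its slight bias points to the better configuration. Two interacting near-ties confine the iterate to a triangle, where entropy creates a bias of its own. At weight $\beta$ there are about $N/\beta$ unresolved near-ties, but only about $N/\beta^2$ interacting pairs. The edge entropies matter here. If only the node variables are regularized, thresholding an attractive model is exact at every weight (Chambolle, 2005), but the edge terms then remain nonsmooth.

Section 2 fixes notation. Section 3 proves the general recovery bound, and Section 4 treats random grids. Section 5 discusses the scope of the results. Technical proofs are in the appendices.

## 2 Background

### 2.1 The entropic path

Let $G=(V,E)$ have $N$ nodes. The MAP problem is to maximize
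$$F(x)=\sum_{s\in V}\theta_s(x_s)+\sum_{st\in E}\theta_{st}(x_s,x_t).$$
The local polytope $\mathbb L(G)$ consists of probability tables $\mu_s,\mu_{st}$ such that each edge table has the corresponding node tables as marginals. A configuration $x$ defines an integral vertex $\mu[x]$ with $\langle\theta,\mu[x]\rangle=F(x)$. The *gap* of a point is the LP optimal value minus the value of that point.

It is useful to allow any polytope $P$ whose points are families of $R$ probability tables, each with at most $M\geq 2$ entries, subject to linear equations. We assume that $P$ contains a strictly positive point. With $H$ the sum of the Shannon entropies of the tables, define
$$\mu(\beta):=\arg\max_{\mu\in P}\ \{\beta\langle\theta,\mu\rangle+H(\mu)\}.$$
This point is strictly positive and is characterized by the stationarity condition
$$\langle\log\mu(\beta),\,\nu-\nu'\rangle=\beta\langle\theta,\,\nu-\nu'\rangle\qquad\text{for all }\nu,\nu'\in P.\tag{1}$$

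The entropic scheme of RAW, with unit entropy weights, starts from uniform tables. It obtains $\mu^{n+1}$ by maximizing $\omega^n\langle\theta,\mu\rangle-\sum_c \mathrm{KL}(\mu_c\|\mu^n_c)$ over $\mathbb L(G)$, where $c$ ranges over nodes and edges. Summing the stationarity conditions gives $\mu^n=\mu(\omega^0+\dots+\omega^{n-1})$. We state iteration counts for a constant weight $\omega>0$, so that $\mu^n=\mu(n\omega)$.

### 2.2 Rounding schemes

Suppose that the LP has a unique optimum $\mu^*=\mu[x^*]$.

**Deterministic rounding.** By (1), the function $\sum_c\log\mu_c(x_c)$ equals $\beta F(x)$ up to a constant. Each deterministic scheme of RAW writes this function as a nonnegative combination of pieces:

- Node rounding uses the individual terms $\log\mu_c(x_c)$.
- Neighborhood rounding uses the stars $2\log\mu_v(x_v)+\sum_{s\sim v}\log\mu_{vs}(x_v,x_s)$.
- Tree rounding uses $\sum_s\log\mu_s(x_s)+\sum_{st\in T}\rho_{st}^{-1}\log\mu_{st}(x_s,x_t)$. Here $T$ ranges over a fixed weighted family of spanning trees with edge appearance probabilities $\rho_{st}>0$.

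A scheme is *consistent* when its output maximizes every piece. The output must then be $x^*$. As RAW observe, all three schemes are consistent whenever $\|\mu-\mu^*\|_\infty<1/2$, because $x^*$ then selects the unique largest entry of every table.

**Randomized rounding.** This scheme samples each tree of a fixed spanning forest from the distribution defined by $\mu$. The label at $s$ has law $\mu_s$. Writing $q_s=1-\mu_s(x_s^*)$, both the failure probability and $\|\mu-\mu^*\|_\infty$ lie in the interval
$$\Big[\max_s q_s,\ \sum_s q_s\Big].\tag{2}$$

**Derandomized rounding.** This scheme visits the trees of the forest in a fixed order. On each tree it chooses the labels that maximize the expectation of $F$, with earlier trees at their chosen labels and later nodes drawn from their marginals. For this scheme we assume that every edge outside the forest joins two different trees.

### 2.3 Attractive models

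The attractive model with coupling $J>0$ and fields $h$ is
$$F(x)=\sum_s h_sx_s-J\sum_{st\in E}\mathbb I[x_s\ne x_t],\qquad x\in\{0,1\}^V.\tag{3}$$
The function $F$ is supermodular. Its maximizer, when unique, is therefore nondecreasing in the fields and in any fixed boundary labels (Topkis, 1978).

We use the threshold representation of Lovász (1983). For $p\in[0,1]^V$, let $\nu(p)=\int_0^1\mu[x(u)]\,du$, where $x_s(u)=\mathbb I[p_s>u]$. Given $\mu\in\mathbb L(G)$, put $p_s=\mu_s(1)$ and $w_{st}=\min\{\mu_{st}(0,1),\mu_{st}(1,0)\}$. The table $\mu_{st}-\nu_{st}(p)$ equals $w_{st}$ off the diagonal and $-w_{st}$ on it. Hence
$$\langle\theta,\nu(p)-\mu\rangle=2J\sum_{st}w_{st}=\frac J2\,\|\nu(p)-\mu\|_1.\tag{4}$$
In particular, the relaxation is tight.

For binary labels, all vertices of $\mathbb L(G)$ have entries in $\{0,\frac12,1\}$ (Padberg, 1989). A fractional vertex cannot equal $\nu(p)$, which is an average of integral points, so it has $w_{st}=1/2$ on some edge. Thus **every fractional vertex has gap at least $J$**.

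## 3 Rounding with two gaps

### 3.1 A recovery bound

**Theorem 1 (Two-gap bound).** *Let $\mu^*$ be an integral optimal vertex of $P$, and let $\nu$ be another integral vertex, with gap $\Delta_1$. Suppose that all remaining vertices have gap at least $\Delta_2$. Then for every $\beta\ge0$,*
$$\|\mu(\beta)-\mu^*\|_\infty\le\frac12-\frac12\tanh\Big(\frac{\beta\Delta_1}{2R}\Big)+Me^{-\beta\Delta_2/R}.\tag{5}$$
*In particular, if $0<\Delta_1\le\Delta_2$, this distance is less than $1/2$ whenever*
$$\beta\ge\frac R{\Delta_2}\log\frac{5M\Delta_2}{\Delta_1}.$$

*Proof.* Write $\mu(\beta)=a_0\mu^*+a_1\nu+a_2\nu'$ as a convex combination, with $\nu'$ in the convex hull of the remaining vertices. The distance in (5) is at most $a_1+a_2$.

If $a_2>0$, then (1) and the entrywise bounds $a_2\nu'\le\mu(\beta)\le1$ give
$$\beta\Delta_2\le\langle\log\mu(\beta),\mu^*-\nu'\rangle\le R\log(1/a_2)+H(\nu')\le R\log(M/a_2).$$
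So $a_2\le Me^{-\beta\Delta_2/R}$.

Now suppose that $a_1>0$, and consider the $k\le R$ tables on which $\mu^*$ and $\nu$ differ. In each of them, the entry of $\mu(\beta)$ selected by $\nu$ is at least $a_1$. The entry selected by $\mu^*$ is therefore at most $1-a_1$. By (1),
$$\beta\Delta_1\le k\log\frac{1-a_1}{a_1}.$$
So $a_1\le(1+e^{\beta\Delta_1/R})^{-1}$, which proves (5).

For the last claim, put $\rho=\Delta_1/\Delta_2\le1$. The condition on $\beta$ makes the last term of (5) at most $\rho/5$. It also gives $\beta\Delta_1/R\ge\rho$, and $\frac12\tanh(\rho/2)>\rho/5$. ∎

If all vertices other than $\mu^*$ have gap at least $\Delta$, the first half of the proof, applied to all of them together, gives
$$\|\mu(\beta)-\mu^*\|_\infty\le Me^{-\beta\Delta/R}.\tag{6}$$
This estimate, and the splitting of vertices behind it, are essentially due to Weed (2018). The gain in (5) comes from treating the runner-up separately: its weight is below $1/2$ at every positive $\beta$.

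### 3.2 Expected stopping times

Under random perturbations, two small gaps are much less likely than one. The next lemma is a conditional form of the isolation argument of Beier and Vöcking (2006). Gaps to lower-ranked solutions were also used by Röglin and Teng (2009) to bound expected running times.

Consider $F(z)=F_0(z)+\sum_{i=1}^k h_iz_i$ on a fixed subset of $\{0,1\}^k$. For a set $I$ of one or two coordinates, maximize $F$ subject to each pattern on $I$, and sort the resulting values as $\Phi_0\ge\Phi_1\ge\cdots$. Infeasible patterns have value $-\infty$. Define
$$\gamma^I:=(\Phi_0-\Phi_1,\dots,\Phi_0-\Phi_{|I|}).$$

**Lemma 1.** *Let the $h_i$ be independent with densities at most $\phi$. Conditionally on $(h_i)_{i\notin I}$, the probability that $\gamma^I$ lies in a Borel set $A\subset\mathbb R^{|I|}$ is at most $2\phi|A|$ if $|I|=1$, and at most $24\phi^2|A|$ if $|I|=2$.*

*Proof.* The value of a feasible pattern $\pi$ is $\langle\pi,h_I\rangle$ plus a term that does not involve $h_I$. Fix an ordered list of $|I|+1$ distinct feasible patterns. The differences between the value of the first and the values of the others form an affine function of $h_I$ with determinant $\pm1$. There are at most $2$, respectively $24$, such lists. ∎

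Any two distinct binary vectors are distinguished by one coordinate, and any three by two coordinates. So if $g_1\le g_2$ are the gaps of the second- and third-best feasible vectors, then $g_1=\gamma^I$ for some singleton $I$, and $(g_1,g_2)=\gamma^I$ for some pair $I$.

We will apply Lemma 1 to dilates of the set
$$W:=\{(u_1,u_2):\ 0\le u_1\le u_2,\ \tanh(u_1/2)\le4Me^{-u_2}\}.\tag{7}$$
This set is star-shaped about the origin. On it, $u_1=O(\log M)$ and $u_2\le\log(4M)+\log\coth(u_1/2)$. The last function is integrable on $(0,\infty)$, so $|W|=O(\log^2M)$.

**Corollary 1.** *Suppose that $P$ has at least two integral points, and that these points are determined by $k$ of their coordinates. Let the corresponding coefficients of $\theta$ be independent with densities at most $\phi$, and let the others be fixed. Suppose that every fractional vertex always has gap at least $J\in(0,\infty]$. Define*
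$$\beta_{\rm rec}:=\sup\big(\{0\}\cup\{\beta:\|\mu(\beta)-\mu^*\|_\infty\ge1/2\}\big).$$
*There is a universal constant $C$ such that, for $\tau>\log(4M)/J$,*
$$\mathbb P[\beta_{\rm rec}>\tau R]\le C\Big(\frac{\phi k\log M}{\tau}\Big)^2+\frac{16\phi kM}{\tau}e^{-\tau J}.$$
*Moreover, $\mathbb E\,\beta_{\rm rec}\le CR(\phi k+1/J)\log M$.*

The proof is in Appendix A. For the model (3) on any graph, every deterministic scheme thus stops after
$$O\big(1+\omega^{-1}(N+|E|)(\phi N+1/J)\big)$$
iterations in expectation. In contrast, Section 4.3 shows that with Gaussian fields, the expected time to come within any fixed distance $\alpha<1/2$ of $\mu^*$ is infinite.

The corollary also covers the $m\times m$ assignment problem, with the rows as tables. Thresholding the entropic transport plan at $1/2$ recovers the optimal permutation beyond a weight whose expectation is $O(\phi m^3\log m)$.

### 3.3 Necessity of the hypotheses

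**A fractional runner-up.** Take binary labels on a triangle, with
$$F(x)=-\varepsilon x_1-\mathbb I[x_1\ne x_2]-\mathbb I[x_1\ne x_3]-x_2x_3,\qquad0<\varepsilon<1.$$
The points of $\mathbb L(G)$ with no edge penalty form a segment. One end is $\mu^*=\mu[000]$. The other is a vertex $\nu$ with uniform node tables and $\nu_{23}(0,1)=\nu_{23}(1,0)=1/2$. Thus $\Delta_1=\varepsilon/2$, and all remaining vertices have gap at least $1/2$.

Suppose that node rounding is consistent at $\mu=\mu(\beta)$. By (1),
$$\sum_{c,x_c}\nu_c(x_c)\log\frac{\mu_c(x_c^*)}{\mu_c(x_c)}=\frac{\beta\varepsilon}2.$$
All terms are nonnegative, so $\mu_2(1)\ge e^{-\beta\varepsilon}\mu_2(0)$ and $\mu_{23}(0,1)\ge e^{-\beta\varepsilon}\mu_{23}(0,0)$. It follows that $\mu_2(1)\ge2e^{-2\beta\varepsilon}\mu_{23}(0,0)$.

Equation (1) also gives $\mu_{23}(0,0)\mu_{23}(1,1)=e^{-\beta}\mu_{23}(0,1)\mu_{23}(1,0)$, so $\mu_2(1)\le(1+e^{-\beta})\mu_{23}(0,0)$. For $\beta\ge1$, the two bounds force $\beta>1/(6\varepsilon)$. The inverse gap therefore returns when the runner-up is fractional.

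**Quadratic proximal steps.** For the quadratic scheme, consistency need not even imply optimality. Take one edge with labels $0,\dots,4$ and no node potentials. Set
$$\theta(4,4)=0,\qquad\theta(0,0)=-0.03,\qquad\theta(0,j)=\theta(j,0)=-1\quad(j=1,2,3),$$
and let all other entries be $-100$. Write $Q^n(i,j)=\mu^n_{st}(i,j)+\mu^n_s(i)+\mu^n_t(j)$. The quadratic step is characterized by the condition that $Q^{n+1}-Q^n-\omega^n\theta$ attains its minimum everywhere on the support of $\mu^{n+1}_{st}$. The initial table $Q^0$ is constant.

- With $\omega^0=0.01$, the first iterate has mass $0.22$ at $(4,4)$ and $0.13$ at each of the six entries of potential $-1$. Indeed, $Q^1-\omega^0\theta$ equals $0.66$ on these entries and is larger elsewhere.
- With $\omega^1=2$, the second iterate has mass $0.51$ at $(0,0)$ and $0.49$ at $(4,4)$. Indeed, $Q^2-Q^1-\omega^1\theta$ equals $0.81$ on these entries and is larger elsewhere.

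Node rounding is consistent at $\mu^2$ and returns $(0,0)$, but the MAP configuration is $(4,4)$. So the quadratic case of Theorem 1 of RAW fails without the positivity assumption that appears in their Lemma 1. Entropic iterates are always positive.

## 4 Rounding times on random grids

### 4.1 The square-root law

Let $G=(\mathbb Z/L\mathbb Z)^d$ be the periodic grid, with $d\ge2$ and $N=L^d$. Consider the model (3) with independent fields $h_s\sim\mathcal N(0,\sigma^2)$. The MAP configurations used below are almost surely unique. We need one property of the model on $\mathbb Z^d$.

**Condition (D).** Maximize (3) on the box $[-r,r]^d$, once with all outside labels $1$ and once with all outside labels $0$. The two maximizers differ at the origin with probability at most $Ce^{-cr}$, for some constants $C,c>0$.

For $d=2$, Condition (D) holds for **all** $J,\sigma>0$. This is Theorem 2.1 of Ding and Xia (2021), written in the variables $2x_s-1$; see also Aizenman et al. (2020). In any dimension it holds when $2d\,\mathbb P[|h_s|\le2dJ]<1$, by counting paths: a disagreement at the origin must be joined to the boundary through nodes with $|h_s|\le2dJ$.

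Fix $\alpha\in(0,1/2)$. We compare the first iterations $n\ge1$ at which the following events occur.

| Time | Event |
|---|---|
| $n_{\rm det}$ | a chosen one of the three deterministic schemes is consistent |
| $n_{\rm lp}$ | $\mu^n$ is within $\ell_\infty$-distance $\alpha$ of $\mu^*$ |
| $n_{\rm rand}$ | randomized rounding returns $x^*$ with probability at least $1-\alpha$ |
| $n_{\rm der}$ | derandomized rounding returns $x^*$ |

The trees and forests may be chosen in any way that does not depend on $h$.

**Theorem 2 (Square-root law).** *Assume Condition (D), which is automatic for $d=2$. There are constants $c,C>0$, depending only on $d,J,\sigma,\omega,\alpha$, such that the following hold for each fixed $\kappa>0$ as $N\to\infty$.*

*(a) For each deterministic scheme,*
$$1-e^{-c/\kappa^2}-o(1)\ \le\ \mathbb P\big[n_{\rm det}>\kappa\sqrt N\big]\ \le\ \frac C{\kappa^2}+o(1).$$

*(b) For $n_\bullet\in\{n_{\rm lp},n_{\rm rand}\}$,*
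$$1-e^{-c/\kappa}-o(1)\ \le\ \mathbb P\big[n_\bullet>\kappa N\big]\ \le\ \frac C\kappa+o(1).$$
*The lower bound also holds for $n_{\rm der}$.*

Thus $n_{\rm det}=\Theta(\sqrt N)$ and $n_{\rm lp}=\Theta(N)$ in probability, and the tail exponents $2$ and $1$ are exact. For node rounding, the proof of the lower bound shows that the output is actually wrong at all earlier times, and not merely uncertified.

Applying Theorem 1 to the whole grid would be wasteful, because distant near-ties do not interact. The proof instead compares the path with the paths of small models whose boundary labels are fixed. Below, $c$ and $C$ denote constants that may change from line to line.

### 4.2 Clamped models

In this subsection $G$ is any graph of maximum degree $\delta$. For $K\subset V$, let $\partial K$ be the set of its outside neighbors, and fix labels $y\in\{0,1\}^{\partial K}$. The *clamped polytope* $P_K$ consists of locally consistent tables on the nodes and edges meeting $K$, where the marginal at each $v\in\partial K$ is the point mass at $y_v$.

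After deleting the entries forced to vanish, $P_K$ has the form of Section 2.1, with $M=4$ and $R_K\le(\delta+1)|K|$ tables. It is affinely isomorphic to $\mathbb L(G[K])$. Its objective is, up to a constant, the model (3) on $K$ with effective fields
$$\tilde h_s=h_s+J\sum_{v\in\partial K,\ v\sim s}(2y_v-1).$$
Let $\mu^K(\beta)$ denote its entropic path.

**Lemma 2 (Clamping).** *Write $\mu=\mu(\beta)$.*

*(a) If $\mu_v(y_v)\ge1-\xi$ for all $v\in\partial K$, where $\xi\le1$, then on the tables meeting $K$,*
$$\|\mu-\mu^K(\beta)\|_\infty^2\le C_\delta|K|(1+\beta J)\sqrt\xi.$$

*(b) Changing $\tilde h$ by a vector $z$ moves $\mu^K(\beta)$ by at most $\beta\|z\|_2$ in Euclidean norm.*

*(c) If $h_v\ge\Lambda>\delta J$, then $\mu_v(0)\le\exp\{-\beta(\Lambda-\delta J)/(\delta+1)\}$.*

The proof is in Appendix B.

### 4.3 Proof of the lower bounds

Let $K$ be a single node or a pair of adjacent nodes. Call $K$ *screened* if $h_v\ge\Lambda$ for all $v\in\partial K$, where $\Lambda>2dJ$. Then $x^*=1$ on $\partial K$, and we clamp at these labels.

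Fix a small $\zeta>0$. By parts (a) and (c) of Lemma 2, we can choose $\Lambda$ so that, for a screened $K$ and all $\beta\ge\omega$, we have $\mu_v(0)\le\zeta$ on $\partial K$ and $\|\mu(\beta)-\mu^K(\beta)\|_\infty\le\zeta$.

Suppose also that each effective field is within $\varepsilon$ of a reference value, and let $\mu^\circ(\beta)$ be the clamped path for the reference fields. By part (b), on the tables meeting $K$,
$$\|\mu(\beta)-\mu^\circ(\beta)\|_\infty\le3\zeta\qquad\text{for all }\omega\le\beta\le\zeta/\varepsilon.\tag{8}$$

For a pair $K=\{s,t\}$ we use the reference fields $(\lambda,-\lambda)$, with $0\le\lambda\le J$. This model is invariant under $(x_s,x_t)\mapsto(1-x_t,1-x_s)$. Hence $\mu^\circ_{st}(0,0)=\mu^\circ_{st}(1,1)$ and $\mu_t^\circ(1)=\mu^\circ_s(0)$. Put $\ell=\log(\mu_s^\circ(1)/\mu_s^\circ(0))$. Each node has $2d-1$ clamped edges, so (1) gives
$$\frac{\mu^\circ_{st}(1,0)}{\mu^\circ_{st}(0,0)}=e^{-2d\ell-\beta(J-\lambda)},\qquad\frac{\mu^\circ_{st}(0,1)}{\mu^\circ_{st}(0,0)}=e^{2d\ell-\beta(J+\lambda)}.$$
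Marginalizing yields
$$e^\ell=\frac{1+e^{-2d\ell-\beta(J-\lambda)}}{1+e^{2d\ell-\beta(J+\lambda)}}.\tag{9}$$
The left side increases with $\ell$ and the right side decreases.

We now describe three screened obstructions. In each of them $x^*=0$ on $K$, and the stated failure holds throughout the range of $\beta$ in (8), provided $\zeta$ is small enough.

**A double near-tie.** Let $\tilde h_s\in(J-\varepsilon,J)$ and $\tilde h_t\in(-J-\varepsilon,-J)$, with reference value $\lambda=J$. The right side of (9) exceeds $1$ at $\ell=0$ and increases with $\beta$. So $\ell(\beta)\ge\ell(\omega)>0$ for all $\beta\ge\omega$. By (8), we have $\mu_s(1)>1/2$, and $\mu_{sv}(1,1)>1/2$ for every neighbor $v\ne t$ of $s$.

Changing $x_s^*$ to $1$ therefore strictly increases the node piece at $s$, the star piece at any such $v$, and the piece of any spanning tree that omits $st$. Node and neighborhood rounding are inconsistent. So is tree rounding, if one of its trees omits $st$.

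**A single near-tie at a node.** Let $K=\{s\}$ and $\tilde h_s\in(-\varepsilon,0)$, with reference field $0$. Then $\mu_s^\circ(1)=1/2$, so $q_s\ge1/2-3\zeta>\alpha$. By (2), neither $n_{\rm lp}$ nor $n_{\rm rand}$ has been reached.

**A single near-tie on an edge.** Let $st$ lie outside the forest, with the tree of $s$ visited before that of $t$. Let $\tilde h_s=\lambda\in(J/2,J)$ and $\tilde h_t\in(-\lambda-\varepsilon,-\lambda)$. Equation (9) implies $e^\ell<2$, so $\mu_t(1)\ge1/3-3\zeta$.

Derandomized rounding gives label $1$ to every node of $\partial K$, because $\Lambda>2dJ$. When the tree of $s$ is visited, the gain from label $1$ at $s$ is thus at least
$$\lambda+J(2\mu_t(1)-1)-4dJ\zeta\ \ge\ J/6-(6+4d)J\zeta>0.$$
The scheme chooses the wrong label at $s$.

**Counting obstructions.** Any spanning tree or forest omits at least $N$ edges. Among these edges, or among the nodes, we can choose $cN$ sets $K$ for which the sets $K\cup\partial K$ are disjoint. For $\varepsilon\le1$, each one independently carries a double near-tie with probability at least $c\varepsilon^2$. For the single near-ties, the probability is at least $c\varepsilon$.

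The probability that no obstruction occurs is thus at most $e^{-cN\varepsilon^2}$, respectively $e^{-cN\varepsilon}$. Taking $\varepsilon=\zeta/(\omega\kappa\sqrt N)$ in the first case and $\varepsilon=\zeta/(\omega\kappa N)$ in the second proves the lower bounds. ∎

The single-node obstruction works on every graph. With $\varepsilon=\zeta/(\omega n)$, it gives $\mathbb P[n_{\rm lp}>n]\ge c/n$ for large $n$. Hence $\mathbb E\,n_{\rm lp}=\infty$, as claimed in Section 3.2.

### 4.4 Proof of the upper bounds

Set $\eta=N^{-2/5}$. Let $x^-\le x^*\le x^+$ be the MAP configurations for the fields $h-\eta$, $h$ and $h+\eta$. Comparing uniformly shifted fields is a standard device for this model (Aizenman and Wehr, 1990; Ding and Xia, 2021).

Let $S=\{v:x_v^-\ne x_v^+\}$, and call its connected components *clusters*. Clamp each cluster $K$ at the labels $x^*$. Let $g_1(K)\le g_2(K)$ be the gaps of the second- and third-best configurations of the clamped model, with $g_2(K)=\infty$ if $|K|=1$.

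The proof rests on two lemmas, proved in Appendices C and D. The first reduces the path to independent problems on the clusters.

**Lemma 3 (Decoupling).** *Fix $b>0$. For all large $N$ and all $\beta\ge b\sqrt N$, the entries of $\mu(\beta)$ are within $N^{-4}$ of those of $\mu^K(\beta)$ on the tables meeting a cluster $K$. They are within $N^{-4}$ of those of $\mu^*$ on all other tables.*

The clusters depend on the fields, so Lemma 1 cannot be applied to them directly. The second lemma bounds the size of a cluster using fields other than those that determine its gaps. Here $\gamma^I$ refers to the model on the whole grid.

**Lemma 4 (Witnesses).** *There is an event $\mathcal G$ of probability $1-o(1)$, and a deterministic finite family of triples $(I_w,R_w,U_w)$, with the properties below. Each $I_w$ is a set of one or two nodes, $R_w$ is a positive number, and $U_w$ is an event determined by the fields outside $I_w$.*

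*(a) We have $\sum_wR_w^2\,\mathbb P[U_w]\le CN$.*

*(b) On $\mathcal G$, every cluster has $R_K\le C(\log N)^{2d}$ and $g_1(K)\ge N^{-2}$.*

*(c) On $\mathcal G$, suppose that $g_j(K)<\eta$ for a cluster $K$ and some $j\in\{1,2\}$. Then there is a $w$ such that $U_w$ occurs and*
$$I_w\subset K,\qquad|I_w|=j,\qquad R_K\le R_w,\qquad\gamma^{I_w}=(g_1(K),\dots,g_j(K)).$$

**Proof of the upper bound in (a).** Let $\beta_0=b\sqrt N$, and write $u_j=\beta_0g_j(K)/R_K$. Call a cluster *bad* if $(u_1,u_2)$ lies in the set $W$ of (7), with $M=4$.

On $\mathcal G$ and for large $N$, we have $u_1\ge N^{-2}$. A bad cluster then has $u_2\le C\log N$, and hence $g_2(K)<\eta$. By Lemma 4(c) and the star shape of $W$, there is a $w$ with $|I_w|=2$ such that $U_w$ occurs and $\gamma^{I_w}\in(R_w/\beta_0)W$. Conditioning on the fields outside $I_w$ and applying Lemma 1, we get
$$\mathbb P[\mathcal G\text{ and some cluster is bad}]\le C\sum_w\frac{R_w^2}{\beta_0^2}\,\mathbb P[U_w]\le\frac C{b^2}.$$

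Suppose now that $\mathcal G$ holds and no cluster is bad. Apply Theorem 1 to $P_K$, with $\Delta_1=g_1(K)$ and $\Delta_2=\min\{g_2(K),J\}$. The right side of (5) decreases with $\beta$. So for all $\beta\ge\beta_0$ and large $N$,
$$\|\mu^K(\beta)-\mu^*\|_\infty\le\frac12-\frac14\tanh\frac{u_1}2+4e^{-\beta_0J/R_K}\le\frac12-N^{-3}.$$
By Lemma 3, $\|\mu(\beta)-\mu^*\|_\infty<1/2$ for all $\beta\ge\beta_0$, so all three schemes are consistent. Taking $b=\omega\kappa/2$ completes the proof. ∎

**Proof of the upper bound in (b).** Let $\beta\ge\beta_0=bN$. By Lemma 3 and (6),
$$\sum_sq_s\le N^{-3}+\sum_K4|K|\exp\big(-\beta_0\min\{g_1(K),J\}/R_K\big).$$
On $\mathcal G$, the clusters with $g_1(K)\ge\eta$ contribute $o(1)$ in total. For large $N$ we have $\eta\le J$, so by Lemma 4(c) the other clusters contribute at most
$$Z:=\sum_{w:\,|I_w|=1}4R_w\,e^{-\beta_0\gamma^{I_w}/R_w}\,\mathbb I[U_w].$$
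Lemmas 1 and 4(a) give
$$\mathbb EZ\le\frac C{\beta_0}\sum_wR_w^2\,\mathbb P[U_w]\le\frac Cb.$$
By Markov's inequality, $\sum_sq_s\le\alpha$ for all $\beta\ge\beta_0$, except with probability $C/(\alpha b)+o(1)$. Now use (2) and take $b=\omega\kappa/2$. ∎

## 5 Discussion

Rounding can be polynomially faster than the LP solver that feeds it. Convergence must wait for every near-tie to be resolved, whereas the deterministic certificates wait only for near-ties that interact. On random attractive grids this replaces $N$ by $\sqrt N$. The simplest scheme already attains this order. Stars and trees improve it by at most a constant factor, and the randomized and derandomized schemes lose the gain.

These results concern exact outer iterations, or equivalently the inverse temperature needed for exact recovery. We have not bounded the work of the inner message-passing loop, and we do not claim a faster algorithm for attractive models than graph cuts (Greig et al., 1989). It remains open whether the total number of message updates obeys a similar law, and whether Theorem 2 extends to the tree-reweighted entropy.

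## A Proof of Corollary 1

Let $g_1\le g_2$ be the gaps of the second- and third-best integral points, with $g_2=\infty$ if there are only two. Apply Theorem 1 with $\Delta_1=g_1$ and $\Delta_2=\min\{g_2,J\}$. If $\beta_{\rm rec}>\tau R$, monotonicity of (5) gives
$$\tanh(\tau g_1/2)\le2Me^{-\tau\min\{g_2,J\}}.$$
So either $\tau(g_1,g_2)\in W$, or $\tanh(\tau g_1/2)\le2Me^{-\tau J}\le1/2$.

By Lemma 1 and a union bound over pairs of coordinates, the first event has probability at most $12\phi^2k^2|W|/\tau^2$. The second event implies $\tau g_1\le8Me^{-\tau J}$, which has probability at most $16\phi kMe^{-\tau J}/\tau$. This proves the tail bound. Integrating it over $\tau>(\phi k+1/J)\log(4M)$ gives the bound on the expectation. ∎

## B Proof of Lemma 2

(a) Let $\Psi$ be the part of $\beta\langle\theta,\cdot\rangle+H$ carried by the tables meeting $K$. Define $P'_K$ like $P_K$, but with the actual marginals $\mu_v$ prescribed on $\partial K$. The restriction of $\mu$ maximizes $\Psi$ over $P'_K$, since any better point could be substituted into $\mu$.

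Obtain $\mu'\in P_K$ from $\mu$ by replacing each boundary edge table by the product of $\mu_s$ and the point mass at $y_v$. Obtain $\mu''\in P'_K$ from $\mu^K$ by replacing each boundary edge table by $\mu^K_s\otimes\mu_v$. Each operation changes at most $4\delta|K|$ entries, by at most $\xi$ each.

The function $z\log z$ is $\frac12$-Hölder on $[0,1]$, and the edge potentials are bounded by $J$. Each operation therefore changes $\Psi$ by at most $C_\delta|K|(1+\beta J)\sqrt\xi$. Since $\Psi$ is $1$-strongly concave and $\Psi(\mu'')\le\Psi(\mu)$,
$$\tfrac12\|\mu'-\mu^K\|_2^2\le\Psi(\mu^K)-\Psi(\mu')\le\big[\Psi(\mu^K)-\Psi(\mu'')\big]+\big[\Psi(\mu)-\Psi(\mu')\big].$$
Together with $\|\mu-\mu'\|_\infty\le\xi$, this proves the claim.

(b) The maximizer of a $1$-strongly concave function over a convex set is $1$-Lipschitz in the linear term.

(c) For each neighbor $s$ of $v$, choose a label $y_s$ such that
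$$\frac{\mu_{vs}(1,y_s)}{\mu_{vs}(0,y_s)}\le\frac{\mu_v(1)}{\mu_v(0)}.$$
Such a label exists by the marginalization constraint. Apply (1) to two configurations that use these labels and differ only at $v$. This gives
$$0\le\beta(\Lambda-\delta J)\le(\deg v+1)\log\frac{\mu_v(1)}{\mu_v(0)},$$
and the claim follows. ∎

## C Proof of Lemma 3

For a configuration $x$, put $x'=(x\wedge x^+)\vee x^-$. It agrees with $x$ on $S$ and with $x^*$ off $S$. We claim that
$$F(x')-F(x)\ge\eta\,\|x-x'\|_1.\tag{10}$$
Let $F_+(x)=F(x)+\eta\sum_sx_s$. Supermodularity and the optimality of $x^+$ give
$$F_+(x\wedge x^+)\ge F_+(x)+F_+(x^+)-F_+(x\vee x^+)\ge F_+(x).$$
So taking the minimum with $x^+$ raises $F$ by at least $\eta$ per changed label. The symmetric argument applies to taking the maximum with $x^-$, and (10) follows.

Let $p$ be the vector of node marginals of $\mu=\mu(\beta)$, and let $\nu=\nu((p\wedge x^+)\vee x^-)$. Off $S$, the node tables of $\nu$ are point masses at $x^*$. The threshold configurations that define $\nu$ are $x(u)'$, where the $x(u)$ are those of $p$.

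Changing one label moves $\mu[x]$ by at most $4d+2$ in $\ell_1$-norm. Integrating (10) over $u$ and adding (4), we get, for large $N$,
$$\langle\theta,\nu-\mu\rangle\ge\frac{\eta D}{4d+2},\qquad\text{where }D:=\|\mu-\nu\|_1.$$

For $f(z)=-z\log z$ on $[0,1]$, we have $f(z)-f(z')\le|z-z'|\log(e/|z-z'|)$. This follows from subadditivity when $z>z'$, and from $f'\ge-1$ otherwise. Sum this bound over the $O(N)$ entries and apply Jensen's inequality. The optimality of $\mu$ then gives
$$\frac{\beta\eta D}{4d+2}\le H(\mu)-H(\nu)\le D\log\frac{CN}D.$$
Thus $D\le CNe^{-c\beta\eta}$.

On tables meeting no cluster, $\nu=\mu^*$. For a cluster $K$ we have $\partial K\cap S=\emptyset$, so Lemma 2(a) applies with $\xi=\min\{D,1\}$. Every error in the statement is therefore at most $CN(1+\beta)e^{-c\beta\eta}$. Since $\beta\eta\ge bN^{1/10}$, this is below $N^{-4}$ for large $N$, uniformly over $\beta\ge b\sqrt N$. ∎

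## D Proof of Lemma 4

Distances between nodes are taken in the $\ell_\infty$-metric, and $B(v,r)$ denotes the box of radius $r$ about $v$. Let $r_0=\lceil\log^2N\rceil$.

**Local events.** For $0\le r\le6r_0$, consider two maximizers on $B(v,r)$. The first uses fields $h+\eta$ and outside labels $1$. The second uses fields $h-\eta$ and outside labels $0$. Let $U(v,r)$ be the event that they differ at $v$, and let $U(v,-1)$ be the sure event. By monotonicity, $v\in S$ implies $U(v,r)$.

The two maximizers are ordered, so $\mathbb P[U(v,r)]$ is the difference between their probabilities of having label $1$ at $v$. Removing the shifts changes the law of the fields in the box by at most $C\eta(r+1)^d$ in total variation. Condition (D) therefore gives
$$\mathbb P[U(v,r)]\le Ce^{-cr}+C\eta(r+1)^d.\tag{11}$$

**Proof of (b).** Let $\mathcal G$ be the event that every cluster has diameter less than $6r_0$, and that the two best configurations of the whole model differ in value by at least $N^{-2}$. This event implies (b). By Lemma 1, the second requirement fails with probability $O(1/N)$.

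A cluster of diameter at least $6r_0$ contains a node $s$ and two nodes at distances $3r_0$ and $6r_0$ from $s$. The boxes of radius $r_0$ about these three nodes are disjoint, so their events $U(\cdot,r_0)$ are independent. By (11), such a cluster exists with probability at most
$$CNr_0^{2d}\big(e^{-cr_0}+\eta r_0^d\big)^3=N^{-1/5+o(1)}.$$

**Proof of (a).** Let $w$ range over all tuples $(s,t,v,r)$ such that $0\le r<6r_0$, both $t$ and $v$ lie in $B(s,r)$, and $v$ is at distance at least $\lfloor r/4\rfloor$ from $s$ and from $t$. We allow $t=s$. Set
$$I_w=\{s,t\},\qquad R_w=(2d+1)(2r+1)^d,\qquad U_w=U(v,\lfloor r/4\rfloor-1).$$
The event $U_w$ does not involve the fields on $I_w$. By (11),
$$\sum_wR_w^2\,\mathbb P[U_w]\le CN\sum_{r<6r_0}(r+1)^{4d}\big(e^{-cr}+\eta(r+1)^d\big)\le CN.$$

**Proof of (c).** Choose $I\subset K$ with $|I|=j$ on which the best $j+1$ configurations of the clamped model have distinct patterns.

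Fix a pattern on $I$, and let $x$ be the best configuration of the whole model with that pattern. Its gap is at most the best clamped gap for the same pattern. If its gap is below $\eta$, then (10) forces $x=x^*$ off $S$. Distinct clusters share no edge, so optimality then forces $x=x^*$ off $K$. Hence the two gaps are equal whenever either is below $\eta$. It follows that $\gamma^I=(g_1(K),\dots,g_j(K))$.

Write $I=\{s,t\}$, with $t=s$ if $j=1$. Let $r<6r_0$ be the largest distance from $s$ to a node of $K$. Since $K$ is connected, it contains a node at each distance $0,\dots,r$ from $s$. If $t$ is within distance $r/2$ of $s$, choose $v\in K$ at distance $r$ from $s$. Otherwise choose $v\in K$ at distance $\lfloor r/4\rfloor$ from $s$.

In both cases $v$ is at distance at least $\lfloor r/4\rfloor$ from $I$, so $w=(s,t,v,r)$ belongs to the family. The event $U_w$ occurs because $v\in S$, and $R_K\le R_w$ because $K\subset B(s,r)$. ∎
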